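# Cluster Stability for Arbitrary Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability is used to validate the output of any clustering algorithm, but it has been analyzed one family of algorithms at a time. It has remained unclear what agreement between two runs says about the data. We show that it certifies low-density separation, provided that the density is regular and that translating the sample translates the output. For a class of distributions which includes all Gaussian mixtures, a single pair of runs bounds the boundary mass of every cluster, with high probability, at every sample size and with no dependence on the dimension. We also determine the exact limit. For any density with finite Fisher information, the least instability with which a clustering can be learned from $m$ instances is asymptotic to a weighted perimeter of that clustering, divided by $\sqrt m$. On average over translations, this bound holds for all consistent algorithms. As a consequence, the most stable clusterings of a distribution are the solutions of an isoperimetric problem.

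## 1 Introduction

A common way to judge a clustering is to cluster a second sample and see whether the answer repeats. This test treats the algorithm as a black box, and it appears to need no definition of a cluster [16]. For the same reason, it is hard to say what has been learned when the test is passed.

Ben-David, von Luxburg and Pál [2] showed that an algorithm whose objective has a unique optimum becomes stable as the sample size $m$ grows, whether or not the model is sensible. Shamir and Tishby [12] replied that the information lies in the rate. They predicted that instability is generally of order at least $1/\sqrt m$, and that it is larger for wrong models because their boundaries cross dense regions. They identified the hard step as proving this with high probability for a single pair of samples. They carried out that step for $k$-means on a mixture of three Gaussians on the line.

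The closest later results are their limit theorems [13, 14], which cover $k$-means and other algorithms described by finitely many asymptotically normal parameters. The limit is a boundary integral of the density times a fluctuation term which depends on the algorithm. This leaves open whether another algorithm could suppress the fluctuations, and so pass the test with a meaningless clustering. Ben-David and von Luxburg [1] bounded instability from above by the mass near the cluster boundaries, and gave counterexamples to a general converse. The survey [16] records the converse only as a tendency of idealized $k$-means. Density-based methods have a separate analysis [11].

The converse is the direction needed for validation. In this paper we prove it, assuming of the algorithm only that it does not depend on the location of the origin.

- Agreement between two runs certifies that the cluster boundaries carry little mass, for every sample size and dimension (Thm. 1). It follows that the estimator of [12] detects over-splitting, whichever algorithm produced it (Thm. 2).
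- The $1/\sqrt m$ prediction holds with an exact constant, the perimeter of the clustering in the Fisher metric. The constant is attained. On average over translations, it also bounds consistent algorithms which do depend on the origin (Thm. 3).
- Minimizing instability over algorithms is equivalent to minimizing this perimeter over clusterings (Thm. 4).

The underlying reason is that a sample locates its distribution only to within about $1/\sqrt m$. The output therefore contains a random translation of that size, which no algorithm can remove. For point estimates, this idea is due to Pitman [10] and underlies Hájek's convolution theorem [4]. Here the output is an unlabeled partition with no smoothness, and a small translation might simply permute its clusters. We exclude this with a difference-set argument on a line. We then pass to any dimension by localization [7], in the manner of [8]. A different connection with isoperimetry, between replicable mean estimation and tilings of the parameter space, appears in [5].

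## 2 Definitions and notation

A sample $S$ consists of $m$ independent instances from a distribution $\mathcal D$ on $\mathbb R^n$ with density $p$. A *clustering* $C$ is a finite measurable partition of $\mathbb R^n$. We write $C(x,x')=1$ if $x,x'$ share a cluster, and $0$ otherwise. A *clustering algorithm* $A$ is a measurable map from samples to clusterings. It may be randomized, with fresh randomness in each run. As in [2, 12],

$$d(C,C')=\Pr_{x,x'\sim\mathcal D}\big(C(x,x')\ne C'(x,x')\big),\qquad stab(A,\mathcal D,m)=\mathbb E\,d(A(S_1),A(S_2)),\tag{1}$$

where $S_1,S_2$ are independent samples. The function $d$ obeys the triangle inequality. Since $\mathcal D$ has a density, $d(C+v,C')$ and $\mathcal D((U+v)\triangle U')$ are continuous in the translation $v$.

We call $A$ *equivariant* if $A(S+v)$ and $A(S)+v$ have the same law for every fixed $S$ and $v$. Examples are Lloyd's algorithm with $k$-means++ seeding, and linkage, spectral or density-based methods built on pairwise distances and extended by nearest neighbors. Any algorithm becomes equivariant if the data are centered first.

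We call $\mathcal D$ *regular* if $\sqrt p$ has a square-integrable weak gradient. The Fisher information matrix $I=4\int\nabla\sqrt p\,\nabla\sqrt p^{\,\top}$ is then finite and positive definite, and

$$\|\sqrt{p(\cdot-v)}-\sqrt p\|_2\le\tfrac12\sqrt{v^\top Iv}.$$

The left side bounds the total variation distance, and information adds over independent instances. Put $\kappa=\frac12\|I\|^{1/2}$, using the operator norm. For all sets $F$ and clusterings $B,C$ we obtain

$$\big|\sqrt{\mathcal D(F+v)}-\sqrt{\mathcal D(F)}\big|\le\kappa|v|,\qquad\big|\sqrt{d(B+v,C+v)}-\sqrt{d(B,C)}\big|\le2\kappa|v|,\tag{2}$$

$$\mathrm{TV}(S,S+v)\le\tfrac12\sqrt{m\,v^\top Iv}.\tag{3}$$

We call $\mathcal D$ *$\sigma$-smooth* if it is a mixture, finite or not, of $C^2$ densities $e^{-W}$ with $\|\nabla^2W\|\le\sigma^{-2}$. This includes all mixtures of Gaussians with covariances at least $\sigma^2\mathrm{Id}$. In particular, it includes an arbitrary distribution observed with $N(0,\sigma^2\mathrm{Id})$ noise. Integration by parts shows that each component has information $\mathbb E\nabla^2W$. By convexity of the squared Hellinger distance, a $\sigma$-smooth distribution is regular with $\|I\|\le\sigma^{-2}$.

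The *boundary mass* of a set $U$ at width $r$ is the mass that must be deleted to separate it from its complement:

$$b(U,r)=\inf\{\mathcal D(Z):\ \mathrm{dist}(U\setminus Z,\ U^c\setminus Z)\ge r\}.$$

Taking $Z=U$ shows that $b(U,r)\le\mathcal D(U)$.

**Lemma 1.** *For clusters $U$ of $C$ and $V$ of $C'$,*

$$d(C,C')\ge2\,\mathcal D(U\cap V)\,\mathcal D(U\triangle V).\tag{4}$$

*If $\mathcal D(U)=w>0$ and $d(C,C')\le t\le w^2/2$, then some cluster $V$ of $C'$ has $\mathcal D(U\triangle V)\le t/w$.*

*Proof.* The clusterings disagree on every pair with one point in $U\cap V$ and the other in $U\triangle V$, which gives Eq. (4). Counting pairs inside $U$ gives $w^2-\sum_V\mathcal D(U\cap V)^2\le t$. Hence some $V$ has $\mathcal D(U\cap V)\ge w-t/w\ge w/2$, and we apply Eq. (4) to it. $\square$

## 3 A Bayesian argument relating stability and separation

Our first result holds for finite samples. It places no restriction on the number or shape of the clusters, and the algorithm need not converge or optimize anything.

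**Theorem 1.** *There is a universal constant $K$ with the following property. Let $\mathcal D$ be $\sigma$-smooth, let $A$ be equivariant, and let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every cluster $U$ of $A(S_1)$ of positive mass and every $0<\tau\le\sigma/\sqrt m$ satisfy*

$$b(U,\tau/2)\le\frac K\delta\left(\frac{d(A(S_1),A(S_2))}{\mathcal D(U)}+\frac{\tau^2}{\sigma^2}\right).\tag{5}$$

*If $\mathcal D$ is only regular, the same holds with $\sigma=\|I\|^{-1/2}$, for $0<\tau\le\delta/\sqrt{m\,\mathrm{tr}\,I}$.*

To read the bound, take $\tau=\sigma/\sqrt m$. For a smooth boundary, the left side is roughly $\frac{\sigma}{2\sqrt m}\int_{\partial U}p$, while the last term is of order $1/m$. Thus the rescaled disagreement $\sqrt m\,d$ controls the density along the boundary. The proof gives $K=3\cdot10^6$, which we have not tried to optimize.

We will represent the output as a fixed clustering translated by a random vector. The next two lemmas analyze that situation. In both, $\mathcal D$ is regular with $\|I\|\le\sigma^{-2}$, $B$ and $C$ are fixed clusterings, and $U$ is a cluster of $C$ of mass $w>0$. Given $t,\tau>0$ and $\eta\in(0,1)$, put

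$$M=\frac{4\cdot10^4}{\eta}\Big(\frac tw+\frac{\tau^2}{\sigma^2}\Big),\qquad T=\{\theta:d(B+\theta,C)<t\},\qquad F_V=\{\theta:\mathcal D((V+\theta)\triangle U)\le M\},$$

where $V$ ranges over the clusters of $B$. The set $T$ is open and each $F_V$ is closed. If $M<w/10$, then $t/w<w/100$, and by Lemma 1 the sets $F_V$ cover $T$. They are then also disjoint, since $V+\theta$ contains most of $U$ when $\theta\in F_V$.

**Lemma 2.** *Assume $M<w/10$. Let $\lambda$ be a distribution on a line segment, with a continuous density whose negative logarithm is $\tau^{-2}$-strongly convex. If $E\subseteq T$ and $\lambda(E)>\eta$, then some $F_V$ meets $E$ and has $\lambda(F_V)>0.9$.*

*Proof.* By strong convexity, the density at the mode $\theta_0$ is at least $1/(\sqrt{2\pi}\,\tau)$. We can therefore parametrize the line as $\theta_0+su$, with $|u|\le3\tau$, so that $s$ has density $1$ at its mode $0$. If the density at $s$ is $e^{-a}$, log-concavity gives $1\ge|s|\int_0^1e^{-ay}dy\ge|s|/(1+a)$. The density is thus at most $e^{1-|s|}$, and $\lambda([-4,4])>0.9$.

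Regard $E$ as a set of parameters, and let $E_r=E\cap[-r,r]$, with Lebesgue measure $|E_r|$. We have

$$\eta<\int_0^\infty e^{1-r}|E_r|\,dr,\qquad\int_0^\infty e^{1-r}\max(r,4)^3\,dr<200.$$

So we can fix $r\ge4$ with $|E_r|\ge\eta r^3/200$. Since $|E_r|\le2r$, also $r^2\le400/\eta$. Put $\beta=9r^2\tau^2/\sigma^2$, so that $\beta\le M/10<w/100$. By Eq. (2),

$$\mathcal D(F+su)\le2\mathcal D(F)+2\beta\qquad\text{for all }F\text{ and }|s|\le2r.\tag{6}$$

Pick $s_0\in E_r$. Write $V_s=V+\theta_0+su$, and use Lemma 1 to choose a cluster $V$ of $B$ with $\mathcal D(V_{s_0}\triangle U)\le t/w$. Define $\rho(s,s')=\mathcal D(V_s\triangle V_{s'})$.

By Eq. (6), $\mathcal D(V_s)\ge w/3$ on $[-r,r]$. For $e\in E_r$, Lemma 1 therefore places $V_e$ within $3t/w$ of a cluster of $C$. If $e,e'\in E_r$ give the same cluster, then $\rho(e,e')\le6t/w$. Otherwise $\mathcal D(V_e\cap V_{e'})\le6t/w$, and $\rho(e,e')\ge2w/3-12t/w\ge w/2$. When $s-s'=e-e'$, the set $V_s\triangle V_{s'}$ is a translate of $V_e\triangle V_{e'}$. With $g=13t/w+3\beta$, Eq. (6) gives

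$$\rho(s,s')\notin[g,\,w/5)\qquad\text{whenever }s,s'\in[-r,r]\text{ and }s-s'\in E_r-E_r.\tag{7}$$

Let $N=\lceil4r/|E_r|\rceil\le1200/(\eta r^2)$. Then

$$Ng+\frac tw\le\frac{1200}\eta\Big(\frac{13t}{16w}+\frac{27\tau^2}{\sigma^2}\Big)+\frac tw\le M.$$

Suppose that $\rho(s_0,s)\ge Ng$ for some $s\in[-r,r]$. By continuity there are $s_1,\dots,s_N\in[-r,r]$ with $\rho(s_0,s_j)=jg$. For distinct $i,j\in\{0,\dots,N\}$, the triangle inequality gives $g\le\rho(s_i,s_j)\le2Ng<w/5$. By Eq. (7), the $N+1$ sets $E_r+s_j$ are disjoint. They lie in $[-2r,2r]$ and have total measure greater than $4r$, a contradiction.

Hence $\mathcal D(V_s\triangle U)\le Ng+t/w\le M$ throughout $[-r,r]$. This interval contains $s_0$ and has $\lambda$-mass greater than $0.9$. $\square$

**Lemma 3.** *Let $\pi$ be a distribution on $\mathbb R^n$ with density $e^{-W}$, where $\tau^{-2}\mathrm{Id}\preceq\nabla^2W\preceq3\tau^{-2}\mathrm{Id}$. If $\pi(T)>3\eta$, then $b(U,\tau/2)\le10M$.*

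*Proof.* Since $b(U,\tau/2)\le w$, we may assume $M<w/10$. We use the localization lemma of Lovász and Simonovits ([7], as stated in [6, Lemma 2.1]). It says that if $f_1,f_2$ are lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals, then there are points $a,a'$ and an affine $\ell:[0,1]\to[0,\infty)$ such that

$$\int_0^1\ell(s)^{n-1}f_i((1-s)a+sa')\,ds>0,\qquad i=1,2.$$

For a family $J$ of clusters of $B$, let $F_J=\bigcup_{V\in J}F_V$. We claim that

$$\pi(T\cap F_J)>\eta\quad\Longrightarrow\quad\pi(F_J)\ge0.9.\tag{8}$$

The set $T\cap F_J=T\setminus F_{J^c}$ is open. If the claim fails, we can therefore localize $(\mathbf 1_{T\cap F_J}-\eta)e^{-W}$ and $(0.9-\mathbf 1_{F_J})e^{-W}$. This gives a distribution $\lambda$ on a segment, with density proportional to $\ell^{n-1}e^{-W}$, such that $\lambda(T\cap F_J)>\eta$ and $\lambda(F_J)<0.9$. A segment consisting of one point cannot satisfy both inequalities. Lemma 2, with $E=T\cap F_J$, then yields $V\in J$ with $\lambda(F_V)>0.9$. This contradiction proves Eq. (8).

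If every $V$ had $\pi(T\cap F_V)\le\eta$, adding clusters one at a time would give a family with $\eta<\pi(T\cap F_J)\le2\eta$. Then Eq. (8) would apply to both $J$ and $J^c$, which is impossible since $F_J$ and $F_{J^c}$ are disjoint. So some $V$ has $\pi(T\cap F_V)>\eta$, and hence $\pi(F_V)\ge0.9$.

Define $f(x)=\pi\{\theta:x\in V+\theta\}$ and

$$Z=\{x\in U:f(x)<3/4\}\cup\{x\notin U:f(x)>1/4\}.$$

For each $x\in Z$, the set of $\theta\in F_V$ with $x\in(V+\theta)\triangle U$ has $\pi$-mass at least $0.25-0.1$. Fubini's theorem gives $0.15\,\mathcal D(Z)\le M$.

The Fisher information of $\pi$ is at most $3\tau^{-2}\mathrm{Id}$. Applying Eq. (3) to one draw from $\pi$ gives $|f(x)-f(x')|\le\sqrt3\,|x-x'|/(2\tau)$. Thus $U\setminus Z$ and $U^c\setminus Z$ are at distance at least $\tau/\sqrt3>\tau/2$. $\square$

*Proof of Thm. 1.* Fix a clustering $C$, and a number $t>0$ such that $\Pr(d(A(S),C)<t)>\delta$. We show that Eq. (5), with $t$ in place of the distance, holds for all clusters of $C$ of positive mass and all permitted $\tau$.

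Suppose first that $\mathcal D$ is $\sigma$-smooth, and let $e^{-W_i}$ be the component which generated the $i$-th instance. Draw an independent $\theta\sim N(0,s^2\mathrm{Id})$, where $s^{-2}=\tau^{-2}+m\sigma^{-2}$. Put $Y=S-\theta$ and $B=A(Y)$. By equivariance, $B+\theta$ has the law of $A(S)$.

Condition on $Y=(y_1,\dots,y_m)$, on the components, and on the randomness of $A$. Then $B$ is fixed, and the posterior $\pi$ of $\theta$ has density proportional to

$$\exp\Big(-\frac{|\theta|^2}{2s^2}-\sum_{i=1}^mW_i(y_i+\theta)\Big).$$

Since $m\sigma^{-2}\le\tau^{-2}$, this density satisfies the Hessian bounds of Lemma 3. The mean of $\pi(T)$ exceeds $\delta$, so $\pi(T)>\delta$ for some value of the conditioning variables. Apply Lemma 3 with $\eta=\delta/3$.

If $\mathcal D$ is only regular, draw an independent $\theta\sim\pi=N(0,\tau^2\mathrm{Id})$. By Eq. (3), $\mathrm{TV}(S,S+\theta)\le\frac\tau2\sqrt{m\,\mathrm{tr}\,I}\le\delta/2$. Hence $\Pr(d(A(S)+\theta,C)<t)>\delta/2$. Condition on $B=A(S)$ and apply Lemma 3 with $\eta=\delta/6$. In both cases $K=3\cdot10^6$ suffices.

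Finally, condition on $C=A(S_1)$. Let $t^*$ be the least nonnegative number which, put in place of the distance, makes Eq. (5) true for all $U$ and $\tau$. We have shown that $\Pr(d(A(S_2),C)<t)\le\delta$ for every $t<t^*$. The failure event $d(A(S_2),C)<t^*$ therefore has probability at most $\delta$. $\square$

We now apply this to model selection. Following [12], let $\hat d$ be the fraction of $m$ fresh instance pairs on which $A(S_1)$ and $A(S_2)$ disagree. Call a distribution $Q$ *$h$-connected* if

$$Q(Z)\ge h\cdot\mathrm{dist}(F,F')\cdot\min\{Q(F),Q(F')\}$$

for every partition $F,F',Z$ of $\mathbb R^n$ with $F,F'$ nonempty. By Gaussian isoperimetry, a Gaussian with covariance at most $s^2\mathrm{Id}$ has this property with $h=\sqrt{2/\pi}/s$, in any dimension.

**Theorem 2.** *Let $\mathcal D$ be $\sigma$-smooth, and a mixture of $k$ distributions which are $h$-connected, where $h\le1/\sigma$. Let $A$ be equivariant. For $\alpha,\delta\in(0,1)$, put $a=\delta\alpha h\sigma/(6K)$ and $t_m=\alpha a\min\{a,m^{-1/2}\}$. Then*

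$$\Pr\big(A(S_1)\text{ has more than }k\text{ clusters of mass at least }\alpha,\text{ and }\hat d\le t_m/2\big)\le\delta+e^{-mt_m/8}.$$

*Proof.* Among $k+1$ clusters of mass at least $\alpha$, one cluster $U$ has $Q(U)\le1/2$ for each of the $k$ components $Q$. If deleting $Z$ separates $U$ at width $r$, then $Q(Z)\ge hr\,(Q(U)-Q(Z))$. Averaging over components gives $b(U,r)\ge\alpha hr/(1+hr)$.

Take $\tau=\sigma\min\{a,m^{-1/2}\}$, so that $b(U,\tau/2)\ge\alpha h\tau/3$. Outside an event of probability $\delta$, Thm. 1 gives

$$d(A(S_1),A(S_2))\ge\alpha\big(2a\tau/\sigma-\tau^2/\sigma^2\big)\ge t_m.$$

Given the two clusterings, $m\hat d$ is binomial, and Chernoff's bound completes the proof. $\square$

Suppose that a competing algorithm has instability at most $\epsilon/\sqrt m$, and take $\delta=\sqrt\epsilon$. By Markov's inequality, for large $m$ the chance that $A$ over-splits in this sense and is rated at least as stable is $O(\sqrt\epsilon)+\exp(-\Omega(\sqrt m))$. This is the form of the guarantee in [12], now for any equivariant algorithm and any such mixture. No such guarantee can hold against too few clusters, since a union of well-separated components is itself well separated.

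## 4 Optimal stability for large sample sizes

We now find the exact constant in the $1/\sqrt m$ rate. Throughout this section, $\mathcal D$ is any regular distribution. For a clustering $C$, define

$$\|v\|_C=\lim_{s\downarrow0}\frac{d(C,C+sv)}s\in[0,\infty],\qquad\mathrm{Per}(C)=\mathbb E\|G\|_C,\quad G\sim N(0,2I^{-1}).$$

Lemma 4 below shows that the limit exists. We call $\mathrm{Per}(C)$ the *Fisher perimeter* of $C$.

The proofs use only this definition, but it has a simple geometric form. Suppose that $p$ is positive and continuous and that $\mathrm{Per}(C)<\infty$. A point which moves from cluster $U$ to cluster $U'$ changes its relation to partners of mass $\mathcal D(U)+\mathcal D(U')+o(1)$. Pairs in which both points move have probability $O(s^2)$. Hence

$$\|v\|_C=2\sum_U\mathcal D(U)\lim_{s\downarrow0}\frac{\mathcal D(U\triangle(U+sv))}s.$$

The last limit is the usual directional perimeter $\int_{\partial U}|\nu^\top v|\,p$. Here $\nu$ is the unit normal, and $\partial U$ means the reduced boundary if $U$ is not smooth. Therefore

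$$\mathrm{Per}(C)=\frac4{\sqrt\pi}\sum_{U\in C}\mathcal D(U)\int_{\partial U}p\,\sqrt{\nu^\top I^{-1}\nu}.\tag{9}$$

Unlike the limits in [13, 14], this expression contains no term that depends on an algorithm.

We say that $A$ *converges to* $C$ if $d(A(S),C)\to0$ in probability.

**Theorem 3.** *Let $\mathcal D$ be regular and let $C$ be any clustering.*

*(a) If $A$ is equivariant and converges to $C$, then for every $t\ge0$,*

$$\limsup_{m\to\infty}\Pr\big(\sqrt m\,d(A(S_1),A(S_2))\le t\big)\le\Pr(\|G\|_C\le t).$$

*In particular, $\liminf\sqrt m\,stab(A,\mathcal D,m)\ge\mathrm{Per}(C)$. If $A$ converges only along a subsequence, the conclusions hold along it.*

*(b) If $\mathrm{Per}(C)<\infty$, some equivariant algorithm converging to $C$ has $\sqrt m\,d(A(S_1),A(S_2))\to\|G\|_C$ in law, and $\sqrt m\,stab(A,\mathcal D,m)\to\mathrm{Per}(C)$.*

*(c) Let $A$ be any algorithm, and let $O\subset\mathbb R^n$ be nonempty, bounded and open. Suppose that for almost every $a\in O$, $A$ converges to $C+a$ when the distribution is $\mathcal D+a$. Then*

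$$\liminf_{m\to\infty}\frac{\sqrt m}{|O|}\int_Ostab(A,\mathcal D+a,m)\,da\ge\mathrm{Per}(C).$$

Part (c) asks only that the limiting clustering move with the distribution. It shows that devices such as rounding to a grid cannot beat the bound on average.

The next lemma compares small and large translations. It is related to the approximate monotonicity used in threshold dynamics [3].

**Lemma 4.** *For every clustering $B$ and integer $N\ge1$,*

$$\sqrt{d(B,B+Nv)}\le\sqrt{N\,d(B,B+v)}+2\kappa N|v|.\tag{10}$$

*The limit $\|v\|_C$ exists and is a seminorm, possibly with infinite values, and*

$$\sqrt{d(C,C+v)}\le\sqrt{\|v\|_C}+2\kappa|v|.\tag{11}$$

*If $\mathrm{Per}(C)<\infty$, the seminorm is finite, and $d(C+sv,C+sv')/s\to\|v-v'\|_C$ uniformly on bounded sets.*

*Proof.* For a pair $\xi=(x,x')$, write $q(\xi)=p(x)p(x')$ and $\xi-v=(x-v,x'-v)$. Choose a version of $\sqrt q$ which is absolutely continuous along almost every line in direction $(v,v)$. Put $q_v(\xi)=\inf_{0\le u\le1}q(\xi-uv)$. The difference $\sqrt q-\sqrt{q_v}$ is at most the variation of $\sqrt q$ along the segment, whose $L^2$ norm is at most $2\kappa|v|$. For every set $X$ of pairs, it follows that

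$$\Big(\int_Xq\Big)^{1/2}\le\Big(\int_Xq_v\Big)^{1/2}+2\kappa|v|.\tag{12}$$

Let $X_0$ be the set of pairs on which $B$ and $B+v$ disagree. The disagreement set of $B$ and $B+Nv$ is covered by the sets $X_0+jv$ for $0\le j<N$. Each of these satisfies $\int_{X_0+jv}q_{Nv}\le\int_{X_0}q$. With Eq. (12), this gives Eq. (10).

Apply Eq. (10) to the vector $s'v$ with $N=\lfloor s/s'\rfloor$, and let $s'\downarrow0$. Writing $L=\liminf d(C,C+s'v)/s'$, we get

$$\sqrt{d(C,C+sv)}\le\sqrt{sL}+2\kappa s|v|.$$

Dividing by $\sqrt s$ and letting $s\downarrow0$ shows that the limit exists. Taking $s=1$ gives Eq. (11).

By Eq. (2), $\sqrt{d(C+sv,C+sv')}=\sqrt{d(C,C+s(v-v'))}+O(s)$, uniformly on bounded sets. So $\|\cdot\|_C$ inherits symmetry and the triangle inequality from $d$. The vectors where it is finite form a subspace, which is all of $\mathbb R^n$ if $\mathrm{Per}(C)<\infty$. In that case Eqs. (2) and (11) give $d(C+sv,C+sv')/s\le2\|v-v'\|_C+O(s)$. This equicontinuity makes the convergence uniform on bounded sets. $\square$

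*Proof of Thm. 3(a).* We begin with the standard normal approximation of a local posterior. Fix $c\in(0,1)$, draw an independent $\zeta\sim N(0,\frac c{1-c}I^{-1})$, and put $Y=S-\zeta/\sqrt m$. We claim that, up to $o(1)$ in total variation of the joint law, $\zeta$ given $Y$ is normal with covariance $cI^{-1}$.

Let

$$\Delta_m=\frac1{\sqrt m}\sum_i\frac{\nabla p}p(y_i),\qquad L_m=\prod_i\frac{p(y_i+\zeta/\sqrt m)}{p(y_i)},\qquad\Lambda_m=\exp\big(\zeta^\top\Delta_m-\tfrac12\zeta^\top I\zeta\big).$$

Regularity implies differentiability in quadratic mean, so local asymptotic normality holds [15, Thm. 7.2]. That is, for fixed $\zeta$ and $Y\sim\mathcal D^m$, we have $L_m-\Lambda_m\to0$ in probability and $\Delta_m\to N(0,I)$ in law. The limit law of $L_m$ has mean one and $\mathbb EL_m\le1$. So $L_m$ is uniformly integrable and $\mathbb EL_m\to1$. Consequently,

$$\mathbb E\big|L_m-\Lambda_m\mathbf 1(|\Delta_m|\le R)\big|\to\Pr\big(|N(I\zeta,I)|>R\big).$$

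Integrate over the prior and let $R\to\infty$. The prior times $\Lambda_m$ is proportional to a normal density with covariance $cI^{-1}$, which proves the claim.

Do this independently for both samples, and put $B_i=A(Y_i)$. Then $B_i+\zeta_i/\sqrt m$ has the law of $A(S_i)$, and Eq. (2) gives $d(B_1,C)\to0$ in probability. For $t'>t$ and $R>0$, define the compact set

$$T_m=\{u:\ |u|\le R,\ \sqrt m\,d(B_1+u/\sqrt m,\,B_2)\le t'\}.$$

By Eq. (2), the probability in the theorem is at most

$$\Pr(\zeta_1-\zeta_2\in T_m)+\Pr(|\zeta_1-\zeta_2|>R)+o(1).$$

For $v\in T_m-T_m$, the triangle inequality and Eq. (2) give $\sqrt m\,d(B_1,B_1+v/\sqrt m)\le2t'+o(1)$. Fix $s>0$ and apply Eq. (10) with $N=\lfloor s\sqrt m\rfloor$. Then replace $B_1$ by $C$ using Eq. (2). Uniformly over such $v$, we get

$$\sqrt{d(C,C+sv)}\le\sqrt{2t's}+8\kappa Rs+2\sqrt{d(B_1,C)}+o(1).$$

So with probability tending to one, $T_m-T_m$ lies in the deterministic set

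$$Q_s=\{v:\sqrt{d(C,C+sv)}\le\sqrt{2t's}+9\kappa Rs\}.$$

Let $\gamma=N(0,2cI^{-1})$. This measure is symmetric and log-concave, so for every $a$,

$$\gamma(T_m-a)=\sqrt{\gamma(T_m-a)\,\gamma(a-T_m)}\le\gamma\big(\tfrac12(T_m-T_m)\big).$$

Condition on $Y_1,Y_2$ and the randomness of $A$. The posterior approximation gives $\limsup\Pr(\zeta_1-\zeta_2\in T_m)\le\gamma(Q_s/2)$. A vector with $\|v\|_C>2t'$ lies outside $Q_s$ for all small $s$, so

$$\limsup_{s\downarrow0}\gamma(Q_s/2)\le\Pr(\sqrt c\,\|G\|_C\le t').$$

Let $R\to\infty$, $t'\downarrow t$ and $c\uparrow1$. The bound on the mean follows by integrating tail probabilities and using Fatou's lemma. $\square$

*Proof of Thm. 3(b).* We take $A(S)=C+\hat a$, where $\hat a$ is a one-step estimate of location.

Each coordinate of $\mathcal D$ has a quantile at which its distribution function has a positive derivative. Let $\hat a_0$ be the vector of the corresponding sample quantiles minus their population values. It is equivariant. Hoeffding's inequality gives $\Pr(|\hat a_0|>u)\le2n\exp(-c_0m\min(u,1)^2)$ for some $c_0>0$.

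Choose $\psi:\mathbb R^n\to\mathbb R^n$ close to $-\nabla p/p$ in $L^2(\mathcal D)$. We take it to be a smooth compactly supported function plus a constant, with $\mathbb E\psi=0$. By integration by parts, its mean Jacobian $H$ is close to $I$. Define

$$\hat a=\hat a_0+H^{-1}\frac1m\sum_i\psi(x_i-\hat a_0).$$

This estimate is equivariant. By Taylor's theorem, $\sqrt m\,\hat a\to N(0,\Sigma)$ in law, where $\Sigma=H^{-1}\mathbb E[\psi\psi^\top]H^{-\top}$ can be made arbitrarily close to $I^{-1}$.

Since $\psi$ is Lipschitz, $|\hat a|=O(|\hat a_0|+|\frac1m\sum_i\psi(x_i)|)$. So $m\,\mathbb E\min(|\hat a|,1)^2$ is bounded, and by Eq. (11) $\sqrt m\,d(A(S_1),A(S_2))$ is bounded in $L^2$. By Lemma 4, it converges in law to $\|N(0,2\Sigma)\|_C$, and its mean converges as well. Letting $\psi$ approach $-\nabla p/p$ sufficiently slowly with $m$ completes the proof. $\square$

*Proof of Thm. 3(c).* We use a transformation based on the Gaussian isoperimetric function, as Neeman [9] does in testing surface area. For a pair $\xi$, let $F(a,\xi)=\Pr(A(S+a)(\xi)=1)$. Then

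$$stab(A,\mathcal D+a,m)=\int2F(1-F)\,q(\xi-a)\,d\xi.$$

Since $\nabla p$ is integrable, $F$ is continuously differentiable in $a$. Its gradient is $\nabla_aF=-\sqrt m\,\mathbb E[A(S+a)(\xi)\,\Delta_m]$, with $\Delta_m$ computed from $S$.

Write $|z|_*=\sqrt{z^\top I^{-1}z}$. By the central limit theorem and bounded second moments, $\Delta_m$ can be coupled with $Z\sim N(0,I)$ so that $\mathbb E|\Delta_m-Z|_*<\epsilon_m$, where $\epsilon_m\to0$. Let $\Phi$ be the standard normal distribution function and let $J=\Phi'\circ\Phi^{-1}$. The integral of a standard normal variable over an event of probability $f$ is at most $J(f)$. Hence, for all $a$ and $\xi$,

$$|\nabla_aF|_*\le\sqrt m\,(J(F)+\epsilon_m).$$

Define

$$H_m=\Psi_m(F),\qquad\Psi_m(f)=\sqrt\pi\int_0^f\frac{u(1-u)}{J(u)+\epsilon_m}\,du.$$

Since $\mathbb E|G^\top z|=2|z|_*/\sqrt\pi$, we have $\mathbb E_G|G^\top\nabla_aH_m|\le2\sqrt m\,F(1-F)$. Thus

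$$\mathbb E_G\int_O\!\int|G^\top\nabla_aH_m|\,q(\xi-a)\,d\xi\,da\le\sqrt m\int_Ostab(A,\mathcal D+a,m)\,da.\tag{13}$$

The functions $\Psi_m$ are uniformly Lipschitz, because $J(u)\ge\sqrt{2/\pi}\min(u,1-u)$. Also $\Psi_m(0)=0$ and $\Psi_m(1)\to\sqrt\pi\int\Phi(1-\Phi)=1$. The convergence assumption therefore gives $H_m(a,\xi)\to C(\xi-a)$ in $L^1(q(\xi-a)\,d\xi\,da)$ over $O$.

Fix $v$ and $s>0$, and let $O_s=\{a:[a,a+sv]\subset O\}$. Integrating along segments gives

$$\int_{O_s}\!\int|H_m(a+sv,\xi)-H_m(a,\xi)|\,q_{sv}(\xi-a)\,d\xi\,da\le s\int_O\!\int|v^\top\nabla_aH_m|\,q(\xi-a)\,d\xi\,da.$$

As $m\to\infty$, the left side tends to $|O_s|\int|C(\xi-sv)-C(\xi)|\,q_{sv}(\xi)\,d\xi$. By Eq. (12), this is at least $|O_s|\big(\sqrt{d(C,C+sv)}-2\kappa s|v|\big)_+^2$. Divide by $s$ and let $s\downarrow0$ to obtain

$$\liminf_m\int_O\!\int|v^\top\nabla_aH_m|\,q(\xi-a)\,d\xi\,da\ge|O|\,\|v\|_C.$$

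Fatou's lemma in Eq. (13) finishes the proof. $\square$

We can now remove the convergence assumption and ask which clusterings are the most stable. Fix $k\ge2$ and $0<\alpha\le1/k$. Let $\mathcal C$ be the set of clusterings with $k$ clusters, each of mass at least $\alpha$. Call an algorithm *admissible* if it is equivariant and returns $k$ clusters whose masses are at least $\alpha-o(1)$, with probability tending to one.

**Theorem 4.** *For every regular $\mathcal D$,*

$$\min_{A\text{ admissible}}\ \liminf_{m\to\infty}\sqrt m\,stab(A,\mathcal D,m)=\min_{C\in\mathcal C}\mathrm{Per}(C),$$

*and both minima are finite and attained. If $A$ is admissible and $\sqrt m\,stab(A,\mathcal D,m)$ tends to this value, then the distance from $A(S)$ to the set of minimizers of $\mathrm{Per}$ tends to zero in probability.*

*Proof.* Suppose that $A$ is admissible and $\sqrt m\,stab\le L$ along a sequence. We show that $A$ converges to a member of $\mathcal C$ along a subsequence.

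By Markov's inequality, we can fix outputs $C_m$ of $A$ with cluster masses at least $\alpha-o(1)$ and $\mathbb E\,d(A(S),C_m)\le2L/\sqrt m$. Then $d(A(S),C_m)\le8L/\sqrt m$ with probability at least $3/4$. If $|v|\le1/(4\kappa\sqrt m)$, equivariance and Eq. (3) show that $d(A(S)+v,C_m)\le8L/\sqrt m$ with probability at least $1/2$. These two events intersect, so Eq. (2) gives $d(C_m,C_m+v)=O(m^{-1/2})$. By Eq. (10),

$$d(C_m,C_m+v)=O(|v|+m^{-1/2})\qquad\text{uniformly for }|v|\le1.$$

Let $U$ be a cluster of $C_m$, of mass $w\ge\alpha/2$, and put $\ell(v)=\mathcal D(U\triangle(U+v))$. Eq. (4) gives $2\ell(w-\ell)\le d(C_m,C_m+v)$. The function $\ell$ is continuous and $\ell(0)=0$. For small $|v|$ and large $m$ it therefore cannot reach $w/2$, and so $\ell(v)=O(|v|+m^{-1/2})$.

Thus the functions $p\mathbf 1_U$ are equicontinuous under translation in $L^1$, and they are dominated by $p$. By the Kolmogorov–Riesz compactness theorem, the $k$ clusters converge along a subsequence. Their limits form a clustering $C\in\mathcal C$, up to null sets, and $A$ converges to $C$ along that subsequence.

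Let $P^*=\inf_{\mathcal C}\mathrm{Per}$. It is finite, since regular distributions have bounded one-dimensional marginal densities, so a partition into slabs has finite perimeter. By the compactness just proved and Thm. 3(a), every admissible algorithm has $\liminf\sqrt m\,stab\ge P^*$. Applying Thm. 3(b) along a minimizing sequence, and advancing through it slowly, gives an admissible algorithm with $\sqrt m\,stab\to P^*$.

For any admissible algorithm with this limit, every subsequence has a further subsequence along which it converges to some $C\in\mathcal C$. By Thm. 3(a), $\mathrm{Per}(C)\le P^*$. This proves both attainment and the final claim. $\square$

## 5 Examples

**The mixture of [12].** This distribution has unit-variance Gaussians at $-\mu,0,\mu$, with weights $\frac23,\frac16,\frac16$. As $\mu\to\infty$, its Fisher information tends to $1$. The optimal 2-means clustering cuts near $-\mu/4$, and the 3-means clustering cuts near $\pm\mu/2$. The 4-means clustering also halves the heavy component, and this cut dominates its perimeter. Eq. (9) gives the following leading terms.

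| $k$ | Bound on $\sqrt m\,stab$ for $k$-means in [12] | $\mathrm{Per}(C)$ |
|---|---|---|
| 2 | at least $\frac17e^{-\mu^2/32}$ | $0.150\,e^{-\mu^2/32}$ |
| 3 | at most $1.1\,e^{-\mu^2/8}$ | $0.725\,e^{-\mu^2/8}$ |
| 4 | at least $0.4$ | $8\sqrt2/(9\pi)\approx0.4001$ |

So for large $\mu$, both lower bounds of [12] hold, with the same constants, for every equivariant algorithm converging to these clusterings. For $k=3$, the $k$-means algorithm is within a factor of about $1.5$ of optimal.

**Data without clusters.** Let $\mathcal D$ be any nondegenerate Gaussian, and take $k=2$ and $\alpha=1/2$. The Fisher perimeter is unchanged when an invertible affine map is applied to both the distribution and the clustering. By Gaussian isoperimetry, a half-space through the mean minimizes it. Thm. 4 then gives

$$\liminf_{m\to\infty}\sqrt m\,stab(A,\mathcal D,m)\ge2\sqrt2/\pi\approx0.90$$

for every admissible algorithm, in every dimension.

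**Sharpness of Thm. 1.** Cut $N(0,\mathrm{Id})$ by a hyperplane of fixed direction through the sample mean. The boundary mass at width $\tau\ll1$ is of order $\tau$. The disagreement is typically of order $1/\sqrt m$, and it falls below $\delta/\sqrt m$ with probability of order $\delta$. So for $\sigma$-smooth distributions, the range of $\tau$ and the factor $1/\delta$ are optimal up to constants.

**Necessity of the assumptions.** An algorithm which ignores the sample is perfectly stable, so the output must be required to follow the data in some way. For the uniform distribution on $[0,1]$, cutting at the sample midrange is equivariant and has instability $O(1/m)$, although the cut passes through maximal density. So finite Fisher information cannot be dropped either.

## 6 Conclusions

Stability-based validation contains an implicit definition of a cluster. For regular densities and equivariant algorithms, a reproducible cluster must have a boundary of low density. The best achievable stability is given exactly by the Fisher perimeter. This establishes the prediction of Shamir and Tishby [12] without reference to an objective function or a parametric form, and it supplies a converse to the bound of [1].

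The constant in Thm. 1 is too large for numerical use, so its content lies in the dependence on $m$, $\delta$ and the dimension. The algorithm in Thm. 3(b) uses knowledge of $C$ and of the shape of $\mathcal D$. How closely one practical algorithm can approach the optimum across many distributions remains open.

## References

[1] S. Ben-David and U. von Luxburg. Relating clustering stability to properties of cluster boundaries. In *Proceedings of COLT*, 2008.

[2] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *Proceedings of COLT*, 2006.

[3] S. Esedoḡlu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Communications on Pure and Applied Mathematics*, 68, 2015.

[4] J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 1970.

[5] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. In *Proceedings of FOCS*, 2024.

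[6] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

[7] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

[8] F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal*, 14, 2003.

[9] J. Neeman. Testing surface area with arbitrary accuracy. In *Proceedings of STOC*, 2014.

[10] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30, 1939.

[11] A. Rinaldo, A. Singh, R. Nugent, and L. Wasserman. Stability of density-based clustering. *Journal of Machine Learning Research*, 13, 2012.

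[12] O. Shamir and N. Tishby. Cluster stability for finite samples. In *Advances in Neural Information Processing Systems 20*, 2007.

[13] O. Shamir and N. Tishby. Model selection and stability in $k$-means clustering. In *Proceedings of COLT*, 2008.

[14] O. Shamir and N. Tishby. On the reliability of clustering stability in the large sample regime. In *Advances in Neural Information Processing Systems 21*, 2008.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] U. von Luxburg. Clustering stability: an overview. *Foundations and Trends in Machine Learning*, 2(3), 2010.
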